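\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption A1}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\lbar}{\overline{\lambda}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Recycling solves in random elliptic eigenvalue problems:\\
A multilevel algorithm and the optimal order for Galerkin data}
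\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a stochastic eigenvalue problem produces many similar linear systems, and it is natural to reuse their solutions. We determine how much such reuse can achieve for an elliptic problem whose coefficients are affine in infinitely many uniform random variables, with $p$-summable terms, $0<p<1$. Cost is measured by the number $n$ of linear solves, some of them at complex parameter values. Forming and processing Galerkin matrices on the span of the computed solutions is not counted. For any fixed $k$, and with no spectral gap assumption, our algorithm computes the expectation of the $k$th eigenvalue with root-mean-square error $n^{-2/p}$, and approximates the eigenvalue in $L^2$ with error $n^{-2/p+1/2}$, up to logarithmic factors. Both exponents are optimal, in the worst case over the coefficients, among adaptive randomised methods that access the problem through such Galerkin matrices, known to precision $\exp(-\log^3n)$. Methods that use only the output of the solver and bounds on the coefficients, such as quasi-Monte Carlo and sparse grid rules, cannot exceed the exponents $2/p-1/2$ and $1/p-1/2$, respectively.
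\end{abstract}

\section{Introduction}

In this paper we study how many PDE solves are needed to compute statistics of an eigenvalue of the stochastic eigenvalue problem (EVP)
\begin{equation}\label{eq:evp}
-\nabla\cdot\big(a(x,\y)\nabla u\big)+b(x,\y)\,u=\lambda(\y)\,c(x)\,u\ \text{ in }D,
\qquad u=0\ \text{ on }\partial D .
\end{equation}
The parameter $\y$ is uniformly distributed on $\Omega=[-\frac12,\frac12]^{\mathbb N}$. The coefficients $a$ and $b$ are affine in $\y$, and the $L^\infty$ norms of their terms are $p$-summable for some $p\in(0,1)$. We fix $k$ and write $\lambda$ for the $k$th smallest eigenvalue. There are two tasks: to compute the expectation $\E_{\y}[\lambda]$, and to approximate the function $\lambda$ in $L^2(\Omega)$. A method has \emph{order} $r$ if its error after $n$ solves is $O(n^{-r+\delta})$ for every $\delta>0$.

Most of the existing theory concerns $k=1$, where a uniform spectral gap makes $\lambda$ holomorphic in $\y$ \cite{GGKSS,Nguyen}. Randomly shifted lattice rules then have order $\min(1,1/p-1/2)$ \cite{GGKSS}. For such integrands, higher-order quasi-Monte Carlo (QMC) rules have order $1/p$ \cite{DKLNS,GS1} and Smolyak rules have order $2/p-1$ \cite{ZS}. Sparse polynomial approximation has order $1/p-1/2$ in $L^2$ \cite{CD}, which cannot be improved for general holomorphic functions \cite{ADM}. All of these methods keep one number from each solve and discard the computed function.

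Gilbert and Scheichl \cite{GS2} proposed two ways of making the samples in a multilevel QMC method cheaper. The first confines the eigensolve to a coarse mesh and a few parameters, so that only a linear system is solved on the fine mesh. The second starts each eigensolve from the eigenvector at a nearby QMC point. In their experiments this saves a constant factor. Their bound on the distance to the nearest of $N$ points in $s$ dimensions is roughly $N^{-1/s}$. This raises the question of whether reusing computed functions can improve the dimension-independent \emph{order} of convergence, and by how much.

The established way to reuse many solutions at once is to project onto their span, as in reduced basis methods \cite{MMOPR} and eigenvector continuation \cite{DEFKL}. The error in the eigenvalue is the square of the error in the eigenfunction, which suggests the order $2/p-1$. Using the reduced model as a control variate, as in \cite{VNGP}, then suggests the order $2/p-1/2$ for the expectation. We show that neither is the limit. The optimal orders are $2/p-1/2$ for approximation and $2/p$ for the expectation (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They are attained for every $k$, even when eigenvalues cross.

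\begin{center}
\begin{tabular}{lcc}
\hline
 & expectation & $L^2$ approximation\\
\hline
shifted lattice rules, $k=1$ & $\min(1,\,1/p-1/2)$ & \\
higher-order QMC, $k=1$ & $1/p$ & \\
sparse polynomial methods, $k=1$ & $2/p-1$ & $1/p-1/2$\\
any sampling method (this paper) & at most $2/p-1/2$ & at most $1/p-1/2$\\
recycling, any $k$ (this paper) & $2/p$ & $2/p-1/2$\\
\hline
\end{tabular}
\end{center}

Thus an accuracy $\varepsilon$ in the expectation requires about $\varepsilon^{-p/2}$ solves, the square root of the number used by higher-order QMC. These statements refer to the cost model of Section~\ref{sec:model}, in which only solves are counted and the coefficients are accessed through Galerkin matrices of finite precision. The lower bounds are for the worst case over the coefficients. We make no claim that the total number of arithmetic operations is smaller than for multilevel QMC.

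The algorithm has four ingredients:
1) a fixed coarse space turns the EVP into linear problems, with no need for a gap;
2) a global subspace gives a first approximation of each linear problem;
3) clusters of solves around random centres give local subspaces, whose errors are small in a Hardy norm about the centre; and
4) a multilevel estimator, in which the level is the size of the cluster, combines the local approximations into a global one.

The gain of half an order over the reduced basis rates comes from 3) and 4), which are the main new idea. Their closest relative is the Hutch++ trace estimator \cite{MMMW}, in which deflation followed by sampling gives the mean of a positive semidefinite quadratic form with relative error $1/n$. Our estimator achieves the same for a nonlinear output, simultaneously at all orders of its Taylor expansion. The multilevel principle is due to Heinrich \cite{Heinrich} and Giles \cite{Giles}, and a hierarchy of global reduced bases was used as the levels in \cite{VNGP}.

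The paper is organised as follows. Section~\ref{sec:background} gives the assumptions and the cost model. Section~\ref{sec:twogrid} reduces the EVP to linear problems, and Section~\ref{sec:ml} develops the multilevel estimator for them. Section~\ref{sec:main} contains the upper and lower bounds for eigenvalues. The lower bounds are proved in the appendix.

\section{Mathematical background}\label{sec:background}

Let $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $C_P$ be the Poincar\'e constant. We use the following assumption, which requires no spatial smoothness of the coefficients.

\begin{assumption}\hfill
\begin{enumerate}
\item $D\subset\mathbb R^d$ is a bounded Lipschitz polyhedron.
\item $a=a_0+\sum_{j\ge1}y_ja_j$ and $b=b_0+\sum_{j\ge1}y_jb_j$, where $a_j,b_j,c\in L^\infty(D)$.
\item On $D\times\Omega$ we have $0<\amin\le a,c\le\amax$ and $0\le b\le\amax$.
\item For some $p\in(0,1)$ there is a non-increasing sequence $\beta\in\ell^p$ such that $\|a_j\|_{L^\infty}+C_P^2\|b_j\|_{L^\infty}\le\beta_j$ for all $j\ge1$.
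\end{enumerate}
\end{assumption}

\subsection{Variational eigenvalue problems}

Define
\[
\cA_j(v,w)=\int_D (a_j\nabla v\cdot\nabla w+b_jvw),\qquad
\cA(\y)=\cA_0+\sum_{j\ge1}y_j\cA_j,\qquad
\cM(v,w)=\int_Dc\,vw .
\]
Then $|\cA_j(v,w)|\le\beta_j\|v\|_V\|w\|_V$ for $j\ge1$. The weak form of \eqref{eq:evp} is $\cA(\y;u,w)=\lambda\cM(u,w)$ for all $w\in V$. Its eigenvalues are $0<\lambda_1(\y)\le\lambda_2(\y)\le\cdots$, and $\lambda=\lambda_k$. By the min-max principle there is a number $\lbar$, depending only on $D,k,\amin,\amax$, with $\lambda(\y)\le\lbar$ on $\Omega$.

Let $V_H\subset V$ be a piecewise linear finite element space with $\cM$-orthonormal basis $\phi_1,\dots,\phi_M$, and let $\Pi$ be the $\cM$-orthogonal projection onto it. Since $\|v-\Pi v\|_{\cM}\le CH\|v\|_V$ on shape-regular meshes, we can fix $H$ once and for all such that
\begin{equation}\label{eq:coarse}
\lbar\,\|v-\Pi v\|_{\cM}^2\le\tfrac12\amin\|v\|_V^2\qquad\text{for all }v\in V .
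\end{equation}
Constants denoted by $C$, or hidden in $\lesssim$, depend only on $D,k,\amin,\amax,p,\beta$ and $V_H$. All forms and inner products are extended \emph{bilinearly} to complex vectors, whereas norms are the usual Hermitian ones.

\subsection{Solves and Galerkin data}\label{sec:model}

For a shift $\sigma\in[0,\lbar]$ let
\[
\cB(\y,\sigma;v,w)=\cA(\y;v,w)-\sigma\cM(v-\Pi v,w-\Pi w).
\]
By \eqref{eq:coarse} this form is coercive with constant $\amin/2$ for $\y\in\Omega$. We call $\y\in\mathbb C^{\mathbb N}$ \emph{admissible} if $\sum_j\beta_j\operatorname{dist}(y_j,[-\frac12,\frac12])\le\amin/4$. In that case $\re\cB(\y,\sigma;v,\overline v)\ge\frac14\amin\|v\|_V^2$.

A \emph{linear solve} takes an admissible $\y$, a shift $\sigma\in[0,\lbar]$ and $\phi\in V_H$ with $\|\phi\|_{\cM}\le1$, and computes the solution $v$ of
\begin{equation}\label{eq:solve}
\cB(\y,\sigma;v,w)=\cM(\phi,w)\qquad\text{for all }w\in V .
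\end{equation}
For real $\y$ this is the fine-grid step of \cite[Algorithm~1]{GS2}, up to a term of rank $M$. An \emph{eigensolve} computes $\lambda_i(\y)$ and a normalised eigenfunction, for some $\y\in\Omega$ and $i\le k$. Each of these operations counts as one \emph{solve}. Our algorithm uses only linear solves, but the lower bounds allow both kinds.

\begin{definition}\label{def:methods}
Consider a method that knows $D,c,k,\amin,\amax,\beta$ and $V_H$, and performs at most $n$ solves, chosen adaptively and at random if it wishes.
\begin{enumerate}
\item A \emph{recycling method} stores $\phi_1,\dots,\phi_M$ and the real and imaginary parts of all computed functions. It sees the computed eigenvalues and the \emph{Galerkin data}
\[
\cM(v,w),\quad \cA_j(v,w)\quad(j\ge0),\qquad v,w\text{ stored}.
\]
Each Galerkin datum is reported with an error of at most $\eta_n=\exp(-\log^3n)$. These errors may depend on the coefficients and on the requests made so far.
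\item A \emph{sampling method} sees all computed eigenvalues and functions exactly, but has no access to the forms $\cA_j$.
\end{enumerate}
All other computations are free. The error of a method is the root mean square, over its random numbers, of $|\E_{\y}[\lambda]-\text{output}|$ or of $\|\lambda-\text{output}\|_{L^2(\Omega)}$. The \emph{worst-case error} is the supremum of this error over all coefficients satisfying Assumption~A1 and all permitted data errors.
\end{definition}

The Galerkin data are the matrices from which a reduced basis model is assembled. Sampling methods include every quadrature, interpolation or regression scheme that is designed from the bounds $\beta_j$. Note that $\eta_n$ decays faster than any power of $n$.

\section{A two-grid-truncation reduction without a spectral gap}\label{sec:twogrid}

For $\y\in\Omega$ and $\sigma\in[0,\lbar]$, let $v_i$ solve \eqref{eq:solve} with $\phi=\phi_i$, and define the symmetric matrix
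\[
G(\y,\sigma)=\big(\cM(\phi_i,v_l)\big)_{i,l=1}^M .
\]
We write $\mu_k$ for the $k$th largest eigenvalue of a symmetric matrix. The next lemma is a stable version of the Birman--Schwinger principle.

\begin{lemma}\label{lem:bs}
Let $\y\in\Omega$ and let $\widetilde G(\sigma)$ be a symmetric $M\times M$ matrix that is continuous in $\sigma$. If $\widetilde\lambda$ is the smallest minimiser of $|\sigma\mu_k(\widetilde G(\sigma))-1|$ on $[0,\lbar]$, then
\[
|\lambda(\y)-\widetilde\lambda|\le2\lbar^{\,2}\max_{0\le\sigma\le\lbar}\|G(\y,\sigma)-\widetilde G(\sigma)\| .
\]
\end{lemma}

\begin{proof}
We omit $\y$. In the inner product $\cB(\sigma)$, the matrix $G(\sigma)$ is the Gram matrix of $v_1,\dots,v_M$, and $\|\Pi v\|_{\cM}^2=\sum_i\cB(\sigma;v_i,v)^2$. Hence
\[
\mu_k(G(\sigma))=\max_{\dim E=k}\ \min_{0\ne v\in E}\frac{\|\Pi v\|_{\cM}^2}{\cB(\sigma;v,v)} .
\]
Moreover, $\cA(v,v)-\sigma\cM(v,v)=\cB(\sigma;v,v)-\sigma\|\Pi v\|_{\cM}^2$. At $\sigma=\lambda$ this form is non-positive on some $k$-dimensional subspace and negative definite on none. Thus $M\ge k$ and $\lambda\mu_k(G(\lambda))=1$.

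The displayed formula shows that $\mu_k(G(\sigma))$ is non-decreasing in $\sigma$. Therefore
\[
|\sigma\mu_k(G(\sigma))-1|\ge|\sigma-\lambda|/\lambda .
\]
Let $e$ be the maximum in the statement. By Weyl's inequality, replacing $G$ by $\widetilde G$ changes the left side by at most $\lbar e$. The left side vanishes at $\lambda$, so by minimality it is at most $2\lbar e$ at $\widetilde\lambda$.
\end{proof}

Unlike $\lambda$, the matrix $G$ is always holomorphic. We can therefore remove the shift and the first $S$ parameters by interpolation, at logarithmic cost.

\begin{lemma}\label{lem:interp}
Fix $S\ge0$. For $m\ge2$ let $s=\lceil m^{2/(1-p)}\rceil$ and $\y'=(y_{S+1},\dots,y_{S+s})$. There is a grid $\mathcal N\subset[0,\lbar]\times[-\frac12,\frac12]^S$ with $|\mathcal N|\lesssim(\log m)^{S+1}$, and there are polynomials $\ell_z$ bounded by $2^{S+1}$ on this box, such that for all $\y\in\Omega$ and $\sigma\in[0,\lbar]$
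\[
\Big\|G(\y,\sigma)-\sum_{z\in\mathcal N}\ell_z(\sigma,y_1,\dots,y_S)\,G_z(\y')\Big\|\lesssim m^{-2/p}.
\]
Here $G_z(\y')$ is the value of $G$ at $(\sigma,y_1,\dots,y_S)=z$ with $y_j=0$ for $j>S+s$, and the constants may also depend on $S$.
\end{lemma}

\begin{proof}
By coercivity and Stechkin's inequality, the truncation changes $G$ by at most $C\sum_{j>s}\beta_j\lesssim s^{1-1/p}\le m^{-2/p}$. The form $\cB$ stays uniformly coercive when $(\sigma,y_1,\dots,y_S)$ ranges over a fixed complex neighbourhood of the box. So $G$ is holomorphic and bounded there, uniformly in the other parameters. Tensor interpolation at Chebyshev nodes then converges geometrically in the degree, and degree $C\log m$ suffices. The univariate Lagrange polynomials for these nodes are bounded by $2$.
\end{proof}

\section{Multilevel recycling for linear problems}\label{sec:ml}

It remains to approximate the entries of $G_z$, and we do this in an abstract setting. Let $X$ be a real separable Hilbert space, let $f\in X$ with $\|f\|\le1$, and let $B_1,\dots,B_s$ be bounded self-adjoint operators on $X$. Put $\Omega_s=[-\frac12,\frac12]^s$ and $B(\y)=\sum_jy_jB_j$, and assume that
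\begin{equation}\label{eq:small}
\|B(\y)\|\le\tfrac12\qquad\text{for all }\y\in U=\{\y\in\mathbb C^s:\ |y_j|\le\tfrac52\}.
\end{equation}
In this section
\[
A(\y)=I+B(\y),\qquad u(\y)=A(\y)^{-1}f,\qquad g(\y)=\langle f,u(\y)\rangle ,
\]
and a solve is one evaluation of $u$. No constant depends on $s$.

\subsection{Galerkin approximation from random subspaces}

For a finite-dimensional real subspace $W$, let $Q_W$ be the orthogonal projection onto $W^\perp$. The Galerkin solution $u_W(\y)\in W+\mathrm iW$ is defined by requiring the residual $r_W=f-Au_W$ to be orthogonal to $W$. We put $g_W=\langle f,u_W\rangle$. By \eqref{eq:small}, all these functions are holomorphic near $U$, and they are real for real $\y$.

\begin{lemma}\label{lem:galerkin}
On $U$ we have $g-g_W=\langle u,r_W\rangle$ and $\|r_W\|\le2\|Q_Wu\|$.
\end{lemma}

\begin{proof}
Let $e=u-u_W$, so that $r_W=Ae$. By symmetry, $g-g_W=\langle Au,e\rangle=\langle u,r_W\rangle$. With $P=I-Q_W$, orthogonality gives $Pe=-PBe$, and so $\|Pe\|\le\frac12\|e\|$. Hence $\frac34\|e\|^2\le\|Q_We\|^2=\|Q_Wu\|^2$, and $\|r_W\|\le\frac32\|e\|\le\sqrt3\,\|Q_Wu\|$.
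\end{proof}

To tolerate data errors we add $\epsilon^2$ to the diagonal of each Galerkin matrix, for a small $\epsilon\ge0$. This has a convenient geometric description. We work in $X\oplus\ell^2$ and extend each $B_j$ by zero. To \emph{adjoin} $v\in X$ to $W$ means to replace $W$ by $W+\operatorname{span}\{v+\epsilon e\}$, where $e$ is a coordinate vector of $\ell^2$ that has not been used before. Lemma~\ref{lem:galerkin} holds in the larger space. A reader interested only in exact data may take $\epsilon=0$.

The next lemma says that after adjoining $m$ random samples, no remaining direction carries much more than a fraction $1/m$ of the energy. Its proof uses a recursion of the kind found in the analysis of randomly pivoted Cholesky factorisation \cite{CETW,Epperly}.

\begin{lemma}\label{lem:deflate}
Let $Z$ be a bounded random vector in $X$ with $\|Q_{W_0}Z\|\le\tau$, and let $\epsilon\le\tau$. Obtain $W_m$ from $W_0$ by adjoining $m\ge0$ independent copies of $Z$, and put
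\[
\varrho_m=\sup\big\{\E_Z\langle Z,w\rangle^2:\ w\perp W_m,\ \|w\|\le1\big\}.
\]
Then $(\E\varrho_m^2)^{1/2}\le C\tau^2\log(m+2)/(m+1)$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
By scaling we may assume $2\tau^2=1$. Let $\Sigma=\E[Z\otimes Z]$, $Q_i=Q_{W_i}$ and $C_i=\Sigma^{1/2}Q_i\Sigma^{1/2}$. Then $\varrho_m=\|C_m\|$ and $\tr C_0\le1$. Adjoining $Z_{i+1}$ removes from $Q_i$ the projection onto the vector $Q_iZ_{i+1}+\epsilon e$, whose norm is at most $1$. Since $\Sigma^{1/2}e=0$,
\[
0\preceq C_{i+1}\preceq C_i-\xi\otimes\xi,\qquad
\xi=\Sigma^{1/2}Q_iZ_{i+1},\qquad \E[\xi\otimes\xi\mid W_i]=C_i^2 .
\]
If $w$ is a unit eigenvector of $C_{i+1}$ with eigenvalue $x$, then for integers $q\ge1$ Jensen's inequality gives $\langle w,C_i^{q-1}w\rangle\ge\langle w,C_iw\rangle^{q-1}\ge x^{q-1}$. Hence $\tr C_{i+1}^q\le\tr(C_{i+1}C_i^{q-1})$. For $T_q(i)=\E\tr C_i^q$ we obtain
\[
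T_q(i+1)\le T_q(i)-T_{q+1}(i).
\]
In particular each $T_q$ is non-increasing. Summing over $l$ steps gives $l\,T_{q+1}(i+l)\le T_q(i)$, and by induction $T_{q+1}(ql)\le l^{-q}$.

Take $q=\lceil\log(m+2)\rceil$ and $l=\lfloor m/q\rfloor$. If $l=0$, the claim follows from $\varrho_m\le1$. Otherwise $(\E\varrho_m^{q+1})^{1/(q+1)}\le l^{-q/(q+1)}\le3/l\le6q/(m+1)$.
\end{proof}

\subsection{Reusing solves from a cluster of points}

The error $g-g_W$ is non-negative on $\Omega_s$, so it cannot be reduced by averaging over different subspaces. We will instead average it after applying an operator that depends on a random centre.

Let $\mathcal I_j$ integrate out the variable $y_j$ over $[-\frac12,\frac12]$, and let $\mathcal D_{j,t}$ set $y_j=t$. For $\bt\in\Omega_s$ define
\[
\cE_{\bt}=\prod_{j=1}^s\big(I-\mathcal I_j+\mathcal D_{j,t_j}\big).
\]
This operator combines the projections of the ANOVA and anchored decompositions \cite{KSWW}. It is the identity on average, yet it is controlled by a Hardy norm about $\bt$, in which distinct monomials are orthogonal.

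\begin{lemma}\label{lem:anchor}
Let $F$ be holomorphic near $U$, with Taylor coefficients $F_\nu$ at $\bt\in\Omega_s$. Then $\int_{\Omega_s}\cE_{\bt}F\,\mathrm d\bt=F$ on $\Omega_s$, and
\[
\|\cE_{\bt}F\|_{L^2(\Omega_s)}^2\le\sum_{\nu\in\mathbb N_0^s}2^{|\nu|}|F_\nu|^2\le\sup_U|F|^2 .
\]
\end{lemma}

\begin{proof}
The variable $t_j$ occurs only in the $j$th factor, and the average of $\mathcal D_{j,t_j}$ over $t_j$ is $\mathcal I_j$. This proves the first claim.

For $s=1$ we have $\cE_tF=F(t)+(F-\mathcal IF)$, and the two terms are orthogonal. Since $|y-t|\le1$ on $\Omega_1$,
\[
\|\cE_tF\|_{L^2}^2\le|F_0|^2+\|F-F(t)\|_{L^2}^2
\le|F_0|^2+\Big(\sum_{l\ge1}|F_l|\Big)^2\le\sum_{l\ge0}2^l|F_l|^2 .
\]
So the map from Taylor coefficients to $\cE_tF$ is a contraction between Hilbert spaces. A tensor product of such contractions is a contraction, and the Taylor series at $\bt$ converges uniformly on $\Omega_s$. This gives the first inequality for all $s$. The second is Parseval's identity on the torus of radius $\sqrt2$ about $\bt$.
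\end{proof}

A \emph{cluster} with centre $\bt\in\Omega_s$ consists of the points $\bt+2\zeta_i\in U$, where $\zeta_1,\zeta_2,\dots$ are independent and uniform on the torus $\{\zeta\in\mathbb C^s:|\zeta_j|=1\}$. Given a space $W$, we denote by $W_m$ the space obtained by adjoining $\re u(\bt+2\zeta_i)$ for $i=1,\dots,m$.

\begin{proposition}\label{prop:cluster}
Suppose that $\sup_U\|Q_Wu\|\le\tau$ and $\epsilon\le\tau$. Then for every $\bt\in\Omega_s$ and $m\ge0$,
\[
\E\,\|\cE_{\bt}(g-g_{W_m})\|_{L^2(\Omega_s)}^2\le C\tau^4\,\frac{\log(m+2)}{m+1}
\]
with an absolute constant $C$.
\end{proposition}

\begin{proof}
Fix the cluster. Let $u_\nu$ and $r_\mu$ be the Taylor coefficients at $\bt$ of $u$ and of $r=r_{W_m}$. They are real vectors, and $r_\mu\perp W_m$. By Lemma~\ref{lem:galerkin}, the Taylor coefficient of $g-g_{W_m}$ with index $\alpha$ is $\sum_{\mu+\nu=\alpha}\langle u_\nu,r_\mu\rangle$. This sum has $\prod_j(\alpha_j+1)\le2^{|\alpha|}$ terms. Lemma~\ref{lem:anchor} and the Cauchy--Schwarz inequality therefore give
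\begin{equation}\label{eq:decouple}
\|\cE_{\bt}(g-g_{W_m})\|_{L^2}^2\le\sum_{\mu,\nu}4^{|\mu|+|\nu|}\langle u_\nu,r_\mu\rangle^2 .
\end{equation}

Let $\zeta$ be a further independent point of the torus, and put
\[
Z=\re u(\bt+2\zeta)=\sum_\nu2^{|\nu|}\re(\zeta^\nu)\,u_\nu .
\]
The functions $\re(\zeta^\nu)$, $\nu\in\mathbb N_0^s$, are orthogonal and have second moments at least $\frac12$. With $\varrho_m$ as in Lemma~\ref{lem:deflate}, it follows that for every $\mu$
\[
\sum_\nu4^{|\nu|}\langle u_\nu,r_\mu\rangle^2\le2\,\E_Z\langle Z,r_\mu\rangle^2\le2\varrho_m\|r_\mu\|^2 .
\]
By Parseval's identity, Lemma~\ref{lem:galerkin} and $W\subset W_m$,
\[
\sum_\mu4^{|\mu|}\|r_\mu\|^2=\E_\zeta\|r(\bt+2\zeta)\|^2\le4\tau^2 .
\]
Thus \eqref{eq:decouple} is at most $8\tau^2\varrho_m$. Since $\|Q_WZ\|\le\tau$, Lemma~\ref{lem:deflate} completes the proof.
\end{proof}

\subsection{The multilevel estimator}

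A cluster of $m$ points costs $m$ solves and leaves a mean square of about $\tau^4/m$. This is the borderline case of multilevel Monte Carlo, in which averaging over the centres costs only logarithmic factors.

\begin{algorithm}[Multilevel recycling]\label{alg:ml}
Given $W$ and $L\ge1$, let $m_\ell=2^\ell-1$ and $N_\ell=2^{L-\ell}$.
\begin{enumerate}
\item For $\ell=1,\dots,L$ and $i=1,\dots,N_\ell$, independently draw a uniform centre $\bt\in\Omega_s$ and a cluster of $m_\ell$ points about it. Solve at these points and form
\[
\Delta_{\ell,i}=\cE_{\bt}\big(g_{W_{m_\ell}}-g_{W_{m_{\ell-1}}}\big).
\]
\item Return $\displaystyle\widetilde g=g_W+\sum_{\ell=1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Delta_{\ell,i}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:ml}
Assume \eqref{eq:small}, $\sup_U\|Q_Wu\|\le\tau$ and $\epsilon\le\tau$, and let $m=2^L$. Then Algorithm~\ref{alg:ml} uses at most $Lm$ solves, and with an absolute constant $C$
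\[
\big(\E\|g-\widetilde g\|_{L^2(\Omega_s)}^2\big)^{1/2}\le C\,\tau^2\,L\,m^{-1/2}.
\]
\end{theorem}

\begin{proof}
Each level uses $N_\ell m_\ell\le m$ solves. For one random centre and cluster, let $R_\ell=\cE_{\bt}(g-g_{W_{m_\ell}})$. Then $\Delta_{\ell,i}$ has the law of $R_{\ell-1}-R_\ell$, and Proposition~\ref{prop:cluster} gives $\E\|R_\ell\|_{L^2}^2\le C\tau^4(\ell+1)2^{-\ell}$.

The space $W_{m_0}=W$ does not depend on $\bt$, so $\E R_0=g-g_W$ by Lemma~\ref{lem:anchor}. The expectations telescope to $g-\E\widetilde g=\E R_L$. By independence,
\[
\E\|g-\widetilde g\|_{L^2}^2\le\E\|R_L\|_{L^2}^2+\sum_{\ell=1}^L\frac{\E\|R_{\ell-1}-R_\ell\|_{L^2}^2}{N_\ell}\le C\tau^4L^22^{-L}.\qedhere
\]
\end{proof}

Lemma~\ref{lem:galerkin} bounds the error of $g_W$ by $2\tau^2$. Theorem~\ref{thm:ml} gains a factor $m^{-1/2}$ over this bound, up to a logarithm, whatever the space $W$. It uses no decay of the operators $B_j$.

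\subsection{The global subspace}

Summability enters only through the choice of $W$. The following auxiliary construction combines sparse Newton interpolation (see \cite{CD}) with Lemma~\ref{lem:deflate}. For general results on the approximability of solution manifolds by subspaces, see \cite{CD,LZ}.

\begin{proposition}\label{prop:global}
Let $\|B_j\|\le\alpha_j$, where $\alpha_j>0$ and $6\|\alpha\|_{\ell^p}\le2^{-1/p}$. Then \eqref{eq:small} holds. For $m=2^L\ge2$ and $\epsilon\le m^{-1/p}$, there is a random space $W$, built from at most $2(L+1)m$ solves at points of $\Omega_s$, such that $\tau=\max(\epsilon,\sup_U\|Q_Wu\|)$ satisfies
\[
(\E\tau^4)^{1/2}\le C\,L\,m^{1-2/p},
\]
where $C$ depends only on $p$.
\end{proposition}

\begin{proof}
Since $\sum_j\alpha_j\le\|\alpha\|_{\ell^p}\le\frac1{12}$, condition \eqref{eq:small} holds. Let $\xi_l=1/(l+2)$ for $l\ge0$. Denote by $u[\nu]$ the tensor divided difference of $u$ on the nodes $\xi_0,\dots,\xi_{\nu_j}$ in each variable $j$. It requires at most $2^{|\nu|}$ solves. Since $\|A(\y)^{-1}\|\le2$, the Hermite--Genocchi formula and the Neumann series give
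\begin{equation}\label{eq:dd}
\|u[\nu]\|\le\sup_{\Omega_s}\frac{\|\partial^\nu u\|}{\nu!}\le2\,\frac{|\nu|!}{\nu!}(2\alpha)^\nu .
\end{equation}
For $|\nu|=q$ define
\[
\pi_\nu=\frac{q!}{\nu!}\prod_j\Big(\frac{\alpha_j}{\|\alpha\|_{\ell^p}}\Big)^{p\nu_j},
\qquad
\widehat u_\nu=\frac{3^q\,u[\nu]}{2\,(2^{-q}\pi_\nu)^{1/p}} .
\]
For each $q$ the numbers $\pi_\nu$ form a multinomial distribution. From \eqref{eq:dd} and $q!/\nu!\le(q!/\nu!)^{1/p}$ we get $\|\widehat u_\nu\|\le1$.

The Newton polynomial $\prod_j\prod_{l<\nu_j}(y_j-\xi_l)$ is bounded by $3^q$ on $U$, so the Newton series of $u$ converges uniformly on $U$. Its sum agrees with $u$ on the grid $\{\xi_l\}^s$, and hence on $U$ by the identity theorem. Thus, for real unit vectors $w$ and $\y\in U$,
\begin{equation}\label{eq:newton}
|\langle u(\y),w\rangle|\le2\sum_{q\ge0}2^{-q/p}\sum_{|\nu|=q}\pi_\nu^{1/p}\,|\langle\widehat u_\nu,w\rangle| .
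\end{equation}

Start from $W=\{0\}$. For $q=0,\dots,L$ put $n_q=2^{-q}m$. Adjoin every $\widehat u_\nu$ with $|\nu|=q$ and $\pi_\nu\ge1/n_q$. Then adjoin $n_q$ further vectors $\widehat u_\nu$, with $\nu$ drawn independently from the multinomial distribution of degree $q$. Each degree costs at most $2n_q2^q=2m$ solves.

Now let $w\perp W$. For $q>L$ the inner sum in \eqref{eq:newton} is at most $1$. For $q\le L$, the indices with $\pi_\nu\ge1/n_q$ contribute at most $\epsilon$, because $|\langle\widehat u_\nu,w\rangle|\le\epsilon$ for every adjoined vector. The other indices contribute at most
\[
n_q^{1-1/p}\sum_{|\nu|=q}\pi_\nu|\langle\widehat u_\nu,w\rangle|\le n_q^{1-1/p}\varrho_{(q)}^{1/2},
\]
where $\varrho_{(q)}$ is the quantity of Lemma~\ref{lem:deflate} for the draws of degree $q$. Applying that lemma with $\tau=1$, conditionally on the earlier draws, gives $(\E\varrho_{(q)}^2)^{1/4}\le C(L/n_q)^{1/2}$. Finally, $\|Q_Wu(\y)\|$ is at most $\sqrt2$ times the supremum of the left side of \eqref{eq:newton} over such $w$. Therefore
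\[
(\E\tau^4)^{1/4}\le Cm^{-1/p}+CL^{1/2}\sum_{q=0}^L2^{-q/p}n_q^{1/2-1/p}\le CL^{1/2}m^{1/2-1/p}.\qedhere
\]
\end{proof}

\section{Cost and error analysis for eigenvalues}\label{sec:main}

\subsection{The algorithm and its error}

Put $\alpha_j=2\big(\beta_{S+j}+(S+j)^{-2/p}\big)/\amin$ for $j\ge1$, and fix $S$ so large that $6\|\alpha\|_{\ell^p}\le2^{-1/p}$. For a node $z\in\mathcal N$ of Lemma~\ref{lem:interp}, let $X$ be the space $V$ with the inner product $\cB$ evaluated at $(\sigma,y_1,\dots,y_S)=z$ and $y_j=0$ for $j>S$. Let $B_j$ represent the form $\cA_{S+j}$ on $X$, so that $\|B_j\|\le\alpha_j$. Let $f$ represent $\cM(\phi,\cdot)$, where $\|\phi\|_{\cM}\le1$.

After dividing $f$ by a known constant, this is the setting of Section~\ref{sec:ml}. Each evaluation of $u$ used there is a linear solve \eqref{eq:solve}. The points are admissible because $2\sum_{j>S}\beta_j\le\amin/12$. By polarisation, the entry $(i,l)$ of $G_z$ is the difference of the outputs $g$ for $\phi=\frac12(\phi_i+\phi_l)$ and $\phi=\frac12(\phi_i-\phi_l)$.

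\begin{algorithm}[Recycling for eigenvalues]\label{alg:evp}
Given $m=2^L$ and a function $\Phi:\mathbb R\to\mathbb R$, let $\epsilon=m^{-1/p}$.
\begin{enumerate}
\item For each $z\in\mathcal N$ and each $\phi=\frac12(\phi_i\pm\phi_l)$ with $i\le l$, build $W$ as in Proposition~\ref{prop:global} and run Algorithm~\ref{alg:ml}. This gives symmetric approximations $\widetilde G_z$ of $G_z$.
\item Define $\widetilde\lambda(\y)$ by Lemma~\ref{lem:bs}, with $\widetilde G=\sum_z\ell_z\widetilde G_z$.
\item Draw independent uniform points $\y_1,\dots,\y_m\in\Omega$. For each of them, interpolate $G(\y_i,\cdot)$ by Lemma~\ref{lem:interp} with $S=0$, and obtain a value $\lambda_i^*$ from Lemma~\ref{lem:bs}.
\item Return $\widetilde\lambda$ and
$\displaystyle\widehat Q=\E_{\y}[\Phi(\widetilde\lambda)]+\frac1m\sum_{i=1}^m\big(\Phi(\lambda_i^*)-\Phi(\widetilde\lambda(\y_i))\big)$.
\end{enumerate}
\end{algorithm}

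The solves are chosen non-adaptively, and steps 2 and 4 require none.

\begin{theorem}\label{thm:upper}
Let Assumption~A1 hold, let $k\ge1$, and let $\Phi$ have Lipschitz constant at most $1$. There is $\kappa$, depending only on $p$, $\beta$ and $\amin$, with the following property. For all sufficiently large $n$ one can choose $m$ such that Algorithm~\ref{alg:evp} is a recycling method with at most $n$ linear solves, and for all permitted data errors
\begin{align*}
\big(\E\,\|\lambda_k-\widetilde\lambda\|_{L^2(\Omega)}^2\big)^{1/2}&\lesssim n^{-2/p+1/2}(\log n)^\kappa,\\
\big(\E\,|\E_{\y}[\Phi(\lambda_k)]-\widehat Q|^2\big)^{1/2}&\lesssim n^{-2/p}(\log n)^\kappa .
\end{align*}
\end{theorem}

\begin{proof}
Step 1 uses at most $CL^{S+2}m$ solves and step 3 at most $CLm$. Take the largest $m=2^L\le n$ for which the sum of these bounds is at most $n$. Then $m\gtrsim n/(\log n)^{S+2}$.

Suppose first that the data are exact. We apply Theorem~\ref{thm:ml} conditionally on $W$, and then Proposition~\ref{prop:global}. For each output in step 1 this gives
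\begin{equation}\label{eq:gerr}
\big(\E\|g-\widetilde g\|_{L^2}^2\big)^{1/2}\lesssim L^2m^{1/2-2/p}.
\end{equation}

We next show that \eqref{eq:gerr} survives data errors. Every space $W'$ in the algorithm is obtained by adjoining at most $CLm$ vectors $w_i$ of norm at most $2$, and
\[
g_{W'}(\y)=\mathbf f^{\mathsf T}\big(\mathbf A(\y)+\epsilon^2I\big)^{-1}\mathbf f,\qquad
\mathbf A(\y)_{il}=\langle A(\y)w_i,w_l\rangle,\quad\mathbf f_i=\langle f,w_i\rangle .
\]
On $U$ the Hermitian part of $\mathbf A(\y)$ is positive semidefinite, so the inverse has norm at most $\epsilon^{-2}=m^{2/p}$.

Each $w_i$ is a combination of stored functions whose coefficients have absolute sum at most $e^{CL^2}$. Indeed, the divided differences have degree at most $L$ and nodes at least $(L+2)^{-2}$ apart, and $\pi_\nu\ge m^{-CL}$ because $\alpha_j\ge m^{-C}$ for $j\le s$. For stored $v$ and $w$, the value of $\cB$ is computed from $O(s)$ Galerkin data, using $\cM(\Pi v,\Pi w)=\sum_i\cM(v,\phi_i)\cM(w,\phi_i)$.

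Hence data errors change $\mathbf A(\y)$ and $\mathbf f$ by at most $\eta_ne^{CL^2}$, uniformly on $U$. Since $\eta_n\le\exp(-(L\log2)^3)$, this is smaller than any power of $1/m$. For large $n$ the computed $g_{W'}$ is therefore holomorphic near $U$, and within $\eta_ne^{CL^2}$ of the exact one on $U$. By Lemma~\ref{lem:anchor}, $\widetilde g$ changes in $L^2$ by at most $(2L+1)\eta_ne^{CL^2}\lesssim m^{-2/p}$. So \eqref{eq:gerr} remains valid.

Lemmas~\ref{lem:bs} and~\ref{lem:interp} give the pointwise bound
\[
|\lambda(\y)-\widetilde\lambda(\y)|\lesssim m^{-2/p}+\sum_{z\in\mathcal N}\|G_z(\y')-\widetilde G_z(\y')\| .
\]
With \eqref{eq:gerr} this yields $(\E\|\lambda-\widetilde\lambda\|_{L^2}^2)^{1/2}\lesssim L^{S+3}m^{1/2-2/p}$.

The same two lemmas give $|\lambda_i^*-\lambda(\y_i)|\lesssim m^{-2/p}+L\eta_n\lesssim m^{-2/p}$. If $\lambda_i^*$ is replaced by $\lambda(\y_i)$, then conditionally on $\widetilde\lambda$ the estimator $\widehat Q$ is unbiased, with variance at most $\|\lambda-\widetilde\lambda\|_{L^2}^2/m$. Its root-mean-square error is therefore at most $CL^{S+3}m^{-2/p}$. Both claims follow, with $\kappa=S+3+2(S+2)/p$.
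\end{proof}

\begin{remark}
The proof is unchanged if $V$ is replaced by a fine finite element space $V_h\supset V_H$ whose $k$th eigenvalue is also bounded by $\lbar$. The constants do not depend on $h$.

It also applies to the source problem $\cA(\y;v,w)=F(w)$ with an output $\mathcal G(v(\y))$, where $F,\mathcal G\in V^*$. One takes $\sigma=0$, uses the right-hand sides $\frac12(F\pm\mathcal G)$, adds the values of $F$ and $\mathcal G$ on the stored functions to the data, and omits Lemma~\ref{lem:bs}. So both upper bounds hold for linear outputs of the affine diffusion problem as well.
\end{remark}

\subsection{Lower bounds}

The next theorem shows that neither exponent in Theorem~\ref{thm:upper} can be increased, and that neither can be reached by a sampling method. This is already the case in one space dimension. The proof is given in the appendix.

\begin{theorem}\label{thm:lower}
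Fix $p\in(0,1)$ and $k\ge1$. Let $D=(0,1)$, $c=1$, $\amin=\frac12$, $\amax=\frac32$, and $\beta_j=c_p(j\log^2(j+1))^{-1/p}$, where $c_p$ is chosen so that $\sum_j\beta_j=1$. Put
\[
\gamma_n=\beta_{4n}/\log^2n\ \asymp\ n^{-1/p}(\log n)^{-2-2/p}.
\]
Then the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[(a)] Every recycling method with $n$ solves has worst-case error $\gtrsim\gamma_n^2$ for $\E_{\y}[\lambda_k]$, and $\gtrsim n^{1/2}\gamma_n^2$ for approximating $\lambda_k$ in $L^2(\Omega)$.
\item[(b)] Every sampling method with $n$ solves has worst-case error $\gtrsim n^{1/2}\gamma_n^2$ for $\E_{\y}[\lambda_k]$, and $\gtrsim n^{1/2}\gamma_n$ for approximating $\lambda_k$ in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Reusing computed solutions can change the order of convergence for stochastic EVPs, and not only the constant. In the model of Definition~\ref{def:methods}, the optimal worst-case order is $2/p$ for the expectation of any fixed eigenvalue and $2/p-1/2$ for its approximation in $L^2$. No spectral gap is required.

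Several questions remain. Our lower bound uses rapidly oscillating coefficients and a positive data tolerance, so it does not exclude higher orders under uniform spatial smoothness or with exact data. Assembling the Galerkin matrices takes at least quadratically many inner products, and we have not tested the algorithm numerically. It would be of interest to know when a combination with a mesh hierarchy also reduces the total computing time.

\appendix
\section{Proof of Theorem~\ref{thm:lower}}

For part (a) we construct random coefficients for which $\E_{\y}[\lambda]$ encodes the trace of a hidden matrix, while each solve reveals at most two products of that matrix with a vector. The final step follows the standard argument for matrix-vector lower bounds \cite{SER,BHSW}.

We repeatedly use the following fact, which follows by conditioning on one observation at a time.
\begin{quote}
(G) Suppose a Gaussian vector is observed through linear functionals, each chosen using earlier observations and independent random numbers. Then its conditional law is the same as if these functionals had been fixed in advance.
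\end{quote}
Throughout, $J=4n$, $\gamma=\gamma_n$, $N=\lceil\eta_n^{-3}\rceil$, $a_0=1$, $b=0$, and $a_j=0$ for $j>J$. We identify $\y$ with its first $J$ coordinates. Assumption~A1 holds whenever $\|a_j\|_{L^\infty}\le\beta_J$ for all $1\le j\le J$. Note that $\gamma J\to0$, because $p<1$.

\paragraph{Step 1: A formula for the eigenvalue.}
Let $\frac12\le a\le\frac32$ and $R(x)=\int_0^x1/a$. The Dirichlet Green's function of $-(av')'$ is $R(x)(R(1)-R(x'))/R(1)$ for $x\le x'$. It depends Lipschitz continuously on $R$ in the maximum norm, and the corresponding integral operator has eigenvalues $1/\lambda_i$. Comparing with a constant coefficient and using Weyl's inequality, we get
\begin{equation}\label{eq:hom}
\big|\lambda-k^2\pi^2/\rho\big|\lesssim\max_{0\le x\le1}|R(x)-\rho x|\qquad\text{for every }\rho\in[1,2].
\end{equation}

\paragraph{Step 2: Random coefficients.}
Let $\Gamma$ be a standard Gaussian vector in the space of real symmetric $J\times J$ matrices with the Frobenius inner product, and put $K=I+\Gamma/(10\sqrt J)$. When $K$ is positive definite, draw $\theta_1,\dots,\theta_N$ independently from the normal distribution with mean $0$ and covariance $K$. Set
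\[
a_j=\gamma\,\theta_{l,j}\qquad\text{on }I_l=\big(\tfrac{l-1}N,\tfrac lN\big).
\]
With probability $1-o(1)$ the following \emph{good event} occurs:
\begin{enumerate}
\item[(i)] $\|K-I\|\le\frac12$;
\item[(ii)] $|\theta_{l,j}|\le\log^2n$ for all $l$ and $j$;
\item[(iii)] $\big|N^{-1}\sum_{l\le l'}(\theta_l^\nu-\E[\theta_1^\nu\mid K])\big|\le N^{-1/4}$ for all $l'\le N$ and all $|\nu|\le4$.
\end{enumerate}
Here (i) is the usual bound on the norm of a Gaussian matrix. Given (i), condition (ii) fails with probability at most $2NJ\exp(-\frac13\log^4n)$. By Kolmogorov's maximal inequality, (iii) fails with probability at most $CJ^4N^{-1/2}$.

On the good event Assumption~A1 holds, by (ii). For $\y\in\Omega$ write $a=1+\chi$ and $\omega=\gamma^2\y^{\mathsf T}K\y\le\gamma^2J$. On $I_l$, the power $\chi^i$ is a polynomial in $\theta_l$ whose coefficients have absolute sum at most $(\gamma J)^i\le1$. By (iii), for $i=1,2,3,4$ the integral $\int_0^x\chi^i$ is within $N^{-1/4}$ of $0$, $\omega x$, $0$ and $3\omega^2x$, respectively. Since $|1/a-(1-\chi+\chi^2-\chi^3)|\le2\chi^4$,
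\[
|R(x)-(1+\omega)x|\le5N^{-1/4}+6\omega^2=o(\gamma^2).
\]
Now \eqref{eq:hom} gives, uniformly in $\y\in\Omega$, that $\lambda(\y)=k^2\pi^2(1-\gamma^2\y^{\mathsf T}K\y)+o(\gamma^2)$. Hence
\begin{equation}\label{eq:trace}
\E_{\y}[\lambda]=k^2\pi^2\Big(1-\frac{\gamma^2}{12}\tr K\Big)+o(\gamma^2).
\end{equation}

\paragraph{Step 3: An idealised run.}
Fix a recycling method. At each stage, let the columns of $Y$ be an orthonormal basis for the span of the real and imaginary parts of the points requested so far. There are at most $2n$ columns. The \emph{history} consists of the random numbers of the method, the matrix $KY$, and the vectors $Y^{\mathsf T}\theta_l$ for $l\le N$.

The history determines the coefficient $a(\cdot,\y)$ at every requested point, and hence all computed eigenvalues and stored functions. For $1\le j\le J$ the true Galerkin datum is
\[
\cA_j(v,w)=\gamma\sum_{l=1}^N\theta_{l,j}\int_{I_l}v'w' .
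\]
In the \emph{idealised run} we report this number with $\theta_l$ replaced by
\[
\widehat\theta_l=KY(Y^{\mathsf T}KY)^{-1}Y^{\mathsf T}\theta_l ,
\]
and we report all other data exactly. Everything the method sees is then a function of the history. We stop the run, with output $0$, if $Y^{\mathsf T}KY$ is not positive definite, or if a requested coefficient takes a value at distance more than $\frac18$ from $[\frac12,\frac32]$. Neither happens on the good event.

Apply (G) to $(\theta_l)_l$, given $K$. When a column is added to $Y$, the conditional law of the new entries of $Y^{\mathsf T}\theta_l$ depends only on the old entries and on $Y^{\mathsf T}KY$. So the idealised run can be simulated from independent random numbers and the adaptively chosen products $\Gamma Y$. We use this simulation to define the run also when $K$ is not positive definite.

Now apply (G) to $\Gamma$. Given the final history, the compression of $\Gamma$ to the orthogonal complement of the columns of $Y$ is standard Gaussian, and the rest of $\Gamma$ is known. This complement has dimension at least $J/2$. Hence $\tr K$ is conditionally Gaussian, with variance at least $1/200$. It follows that, with probability at least $\frac12$, the output differs from the main term of \eqref{eq:trace} by at least $c_0\gamma^2$, for a constant $c_0>0$.

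\paragraph{Step 4: The idealised data are within the tolerance.}
Until the run is stopped, every stored function satisfies $\|v'\|_{L^\infty}\le C$. Indeed, for a linear solve we have $\re a\ge\frac38$, so \eqref{eq:coarse} gives $\|v\|_V\le C$. The equation $-(av')'=\phi+\sigma(v-\Pi v)$ then bounds $av'$ in $H^1(0,1)$, and hence in $L^\infty$. The same argument applies to eigenfunctions, and the $\phi_i$ are fixed Lipschitz functions.

Condition on a matrix $K$ satisfying (i) and on the current history. By (G), the vectors $\theta_l-\widehat\theta_l$ are independent and centred, with covariance at most $K$. So the error in each reported datum has second moment at most
\[
\tfrac32\gamma^2\sum_{l=1}^N\Big(\int_{I_l}v'w'\Big)^2\le\frac CN .
\]
Over all stages there are at most $Cn^4$ such data. By Chebyshev's inequality, all their errors are at most $\eta_n$, except with probability $Cn^4/(N\eta_n^2)=o(1)$.

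For each $(K,\theta_1,\dots,\theta_N)$ in the good event, consider the rule that reports the idealised value if it is within $\eta_n$ of the true value, and the true value otherwise. This rule is permitted by Definition~\ref{def:methods}, and with probability $1-o(1)$ it reproduces the idealised run. By Step~3 and \eqref{eq:trace}, the error of the method is then at least $c_0\gamma^2/2$ with probability at least $\frac12-o(1)$. By Fubini's theorem, some fixed coefficients in the good event have root-mean-square error $\gtrsim\gamma_n^2$. This is the first claim of (a).

For the second claim, suppose a recycling method with $n$ solves has worst-case $L^2$ error $e$. Use its output as a control variate for $n$ further eigensolves at independent uniform points. Since $\eta_{2n}\le\eta_n$, this is a recycling method with $2n$ solves whose worst-case error for $\E_{\y}[\lambda]$ is at most $e/\sqrt n$. Hence $e\gtrsim n^{1/2}\gamma_{2n}^2\gtrsim n^{1/2}\gamma_n^2$.

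\paragraph{Step 5: Sampling methods.}
Let $\vartheta\in\mathbb R^J$ be standard Gaussian, and put $a_j=\gamma\vartheta_j\psi$ for a fixed function $\psi$ with $|\psi|=1$. Assumption~A1 holds with probability $1-o(1)$. As before, we stop the run if a requested coefficient is out of range. A solve at $\y$ depends on $\vartheta$ only through $\vartheta\cdot\y$. By (G), at the end of the run $\vartheta$ is the sum of a known vector and an orthogonal standard Gaussian vector in a subspace of dimension $J'\ge J/2$.

For the expectation, let $\psi$ alternate between $1$ and $-1$ on $2N$ equal intervals, and put $\chi=\gamma\,\vartheta\cdot\y$. Then $R(x)=x/(1-\chi^2)+O(1/N)$, so \eqref{eq:hom} gives
\[
\E_{\y}[\lambda]=k^2\pi^2\big(1-\gamma^2|\vartheta|^2/12\big)+O(1/N).
\]
Conditionally, $|\vartheta|^2$ is a known number plus a chi-squared variable with $J'$ degrees of freedom. By the central limit theorem, for large $n$ it lies outside any prescribed interval of length $\sqrt{J'}$ with probability at least $\frac12$. Averaging over $\vartheta$ gives the bound $n^{1/2}\gamma_n^2$.

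For approximation, take $\psi=1$, so that $\lambda(\y)=k^2\pi^2(1+\gamma\,\vartheta\cdot\y)$. Projecting the error onto the span of $y_1,\dots,y_J$ shows that its $L^2$ norm is at least $k^2\pi^2\gamma|\vartheta-\widetilde\vartheta|/\sqrt{12}$, for a vector $\widetilde\vartheta$ determined by the run. By Anderson's inequality, a standard Gaussian vector in dimension $J'$ lies in any prescribed ball of radius $\frac12\sqrt{J'}$ with probability $o(1)$. This gives the bound $n^{1/2}\gamma_n$ and completes the proof. \qed

\end{document}
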